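# Control Matching with Restarts: A Sharp Approximation Threshold for Nondegenerate Drift Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Optimal Control Matching (SOCM) learns a control by least squares, but its importance weights can have exponentially large variance even when the model contains the optimal control. We determine the approximation rate at which a linear model makes control tractable. We study finite-horizon drift control with nondegenerate additive noise, bounded and regular data, and a Hamiltonian that grows quadratically away from its minimizing action. We assume no convexity in the state, no stability, and no relation between noise and actuation.

Suppose that, for each $p$, a known set of $p$ features approximates the optimal feedback uniformly with error of order $p^{-s}$. If $s>1/2$, we compute the value function and the optimal control at any given point, to any accuracy $\varepsilon$. The number of oracle calls and arithmetic steps is polynomial in $1/\varepsilon$, the dimension, the horizon, the inverse noise level and the constants in the assumptions. If $s=1/2$, every algorithm needs, in the worst case, a number of queries exponential in a power of these parameters. The lower bound also shows that uniform approximation cannot be replaced by approximation along optimal trajectories.

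## 1 Introduction

In stochastic optimal control, one steers a randomly perturbed system so that its expected cost is as small as possible. The problem appears in robotics, in rare event simulation, in sampling from unnormalized densities, and in the fine-tuning of generative models. These applications have high-dimensional states and nonconvex costs, so the control is usually taken from a parametric class and trained on simulated trajectories (Nüsken and Richter, 2021).

Diffusion models show what such training can achieve at best. If the score is close to the span of known features, a single least-squares fit learns it, however many modes the data have. Domingo-Enrich, Han, Amos, Bruna and Chen (2023) introduced SOCM to give control the same structure. Their loss is a convex least-squares objective whose minimizer is the optimal control. But a control problem comes with no data set of optimal trajectories, so SOCM reweights the trajectories of the current control. Its authors identify the variance of these weights as the main obstacle to solving harder problems.

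The obstacle is circular: good weights require a good control, and learning a good control requires good weights. This raises a question that does not depend on the choice of loss. *If a linear model can represent the optimal control, can that control be found at polynomial cost, and how accurate must the model be?*

We answer this question for bounded, regular problems with nondegenerate additive noise and a quadratic growth condition on the Hamiltonian. Let $S$ bound all the parameters of the problem, and suppose that $p$ features approximate the optimal control uniformly within $\eta$. We make the following contributions.

- We introduce *Control Matching with Restarts*. If $\eta\sqrt p$ is below an inverse polynomial in $S$, up to a logarithm, it solves the problem to any accuracy at polynomial cost (Theorem 1). The final accuracy is not limited by $\eta$. Only the optimal control has to be represented, and the system may be underactuated, constrained or chaotic.
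- For problems of the form treated by SOCM, we bound the cost for every $\eta$. The exponential factor is $\exp(\tilde O(p\eta^2T/\lambda))$, where $T$ is the horizon and $\lambda$ is the noise level (Theorem 2). The size of the costs and the dimension enter only the polynomial factor.
- We show that the rate $\eta\asymp p^{-1/2}$ is critical. Every faster algebraic rate gives polynomial complexity, and this rate does not (Theorem 3). A small error along optimal trajectories, which is what the SOCM loss measures, does not suffice either.
- The main new ingredient is a *corrector* (Proposition 2). It turns a moderately accurate control at later times into an arbitrarily accurate control at the present time. As a result, errors do not accumulate over the horizon.

## 2 Framework

### 2.1 Setup and Preliminaries

Let $B$ be a Brownian motion in $\mathbb R^d$ and let $U\subset\mathbb R^k$ be compact and convex. Over progressively measurable controls with values in $U$, we minimize

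$$
J(u)=\mathbb E\Big[\int_0^T\ell(X_t,t,u_t)\,dt+g(X_T)\Big],\qquad dX_t=\beta(X_t,t,u_t)\,dt+\sqrt\lambda\,\sigma(t)\,dB_t,\quad X_0=x_0. \tag{1}
$$

We write $z=(x,t)$ for a point of space-time, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Hamilton-Jacobi-Bellman equation.** For $\zeta\in\mathbb R^d$, let

$$
Q(z,u,\zeta)=\ell(z,u)+\langle\beta(z,u),\zeta\rangle,\qquad H(z,\zeta)=\min_{u\in U}Q(z,u,\zeta).
$$

The value function $V$ solves

$$
\partial_tV+\tfrac\lambda2\operatorname{tr}(\sigma\sigma^\top\nabla^2V)+H(z,\nabla V)=0,\qquad V(\cdot,T)=g. \tag{2}
$$

Define the advantage $\mathcal A(z,u)=Q(z,u,\nabla V(z))-H(z,\nabla V(z))\ge0$. Itô's formula gives

$$
J(u)-V(x_0,0)=\mathbb E\int_0^T\mathcal A(X_t,t,u_t)\,dt. \tag{3}
$$

We call the left side the *excess cost*. The optimal feedback $u^*(z)$ is the action with zero advantage.

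**Size of a problem.** A problem has *size* $S$ if $S$ bounds the dimensions, the horizon, the noise covariance and its inverse, and the magnitudes and Lipschitz constants of the data, and if

$$
\mathcal A(z,u)\ge |u-u^*(z)|^2/S\qquad\text{for all }z\text{ and all }u\in U. \tag{4}
$$

Appendix A gives the precise list. Condition (4) is automatic when $\beta$ is affine in $u$ and $\ell$ is $(2/S)$-strongly convex in $u$. The symbol $\mathsf P$ stands for $S^C$, where the absolute constant $C$ may change from line to line.

**Lemma 1 (Regularity).** *In a problem of size $S$, the functions $V$, $\nabla V$ and $\nabla^2V$ are bounded by $\mathsf P$, and $|\nabla V(x,t)-\nabla V(x,\tau)|\le\mathsf P|t-\tau|^{1/2}$.*

**Matched problems.** SOCM treats the case $\beta=b(z)+\sigma(t)u$ and $\ell=\frac12|u|^2+f(z)$. We call such a problem *matched* if $U$ is a ball large enough that $u^*=-\sigma^\top\nabla V$. In that case $\mathcal A(z,u)=\frac12|u-u^*(z)|^2$.

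**Features.** A feature map is a Borel function $\Phi:\mathbb R^d\times[0,T]\to\mathbb R^{k\times p}$ with operator norm at most one everywhere. For $\eta>0$ and $\Theta\ge2$, it is *$(\eta,\Theta)$-accurate* if

$$
\sup_z|\Phi(z)\theta^*-u^*(z)|\le\eta\qquad\text{for some }\theta^*\in\mathbb R^p\text{ with }|\theta^*|\le\Theta.
$$

The algorithm knows $S$, $\eta$ and $\Theta$, but not $\theta^*$. We set

$$
m=2p\log_2\!\big(8p(1+\Theta^2/\eta^2)\big),\qquad \kappa=3\eta\sqrt m. \tag{5}
$$

**Operations.** We count point evaluations of $\beta,\ell,g,\Phi$, random draws, real arithmetic steps, and pointwise minimizations over actions (see Appendix A). For matched problems these minimizations are Euclidean projections. Our bounds include the cost of time discretization.

**Rollouts.** A rollout from $z_0=(X_0,t_0)$ uses $K$ steps of length $\Delta=(T-t_0)/K\le1$ and adapted actions $a_j\in U$. With $t_j=t_0+j\Delta$ and $z_j=(X_j,t_j)$, it is given by

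$$
X_{j+1}=X_j+\Delta\,\beta(z_j,a_j)+\xi_j,\qquad \xi_j=\sqrt\lambda\int_{t_j}^{t_{j+1}}\sigma\,dB .
$$

Its cost is $\mathcal C=g(X_K)+\Delta\sum_{j<K}\ell(z_j,a_j)$.

**Lemma 2 (Cost of a rollout).** *In a problem of size $S$,*

$$
\mathcal C=V(z_0)+\Delta\sum_{j<K}\mathcal A(z_j,a_j)+\sum_{j<K}\langle\nabla V(z_j),\xi_j\rangle+r,\qquad \|r\|_2\le\mathsf P\sqrt\Delta. \tag{6}
$$

Both lemmas use standard arguments and are proved in Appendix B.

### 2.2 Existing approaches and related work

**Losses for iterative diffusion optimization.** The variance of path integral importance weights is governed by the distance from the sampling control to $u^*$ (Thijssen and Kappen, 2015). Adjoint Matching (Domingo-Enrich et al., 2025) drops the weights and has $u^*$ as its only critical point in function space. Domingo-Enrich (2024) compares it with other losses. Blessing et al. (2025) use trust regions to keep consecutive path measures close. These works do not bound the total cost of finding a near-optimal control in a given parametric class.

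**Complexity without features.** Some structural assumption is necessary. Sampling an $L$-Lipschitz tilt of a Gaussian, a task that matched control solves, takes $\Theta(Le^{L^2/8})$ function values in the worst case (Vence-Nogueira, 2026). Multilevel Picard methods solve semilinear parabolic equations at a cost polynomial in the dimension (E et al., 2019; Hutzenthaler et al., 2022). Their bounds are not polynomial in the horizon or in the Lipschitz constant of the nonlinearity.

**Reinforcement learning with linear features.** A linear optimal action-value function does not by itself permit efficient planning (Weisz et al., 2021). The closest positive results add further structure.

- Du, Lee, Mahajan and Wang (2020), for deterministic systems, and Li et al. (2021) assume a gap between the best and second-best actions. The former tolerate an approximation error of order $\text{gap}/\sqrt p$.
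- Yin et al. (2022) assume that the action-value function of *every* policy is nearly linear. Their final error is proportional to $\eta\sqrt p$.
- Foster, Mhammedi and Rohatgi (2025) learn KL-regularized Markov decision processes with resets when the optimal regularized action-value function is linear.

Problem (1) has no action gap and need not be KL-regularized, and we approximate only the optimal feedback. For other uses of ellipticity and of random features in control, see Mou (2026) and He, Filipović and Gonon (2026).

**Ideas taken from earlier work.** Exploring recursively from points of high leverage appears in Du, Lee, Mahajan and Wang (2020). The comparison with a virtual run in Proposition 1 follows Yin et al. (2022). The multilevel recursion and random time sampling in Proposition 2 come from the multilevel Picard literature. Our lower bound embeds in a diffusion the combination of trees and almost orthogonal features due to Du, Kakade, Wang and Yang (2020); see also Lattimore et al. (2020). What we add is that nondegenerate noise can take over the role of the action gap.

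## 3 Control Matching with Restarts

A *query* is a point $z=(x,t)$ with $t<T$. An *$\varepsilon$-accurate answer* consists of estimates of $V(z)$, $\nabla V(z)$ and $u^*(z)$, each with error at most $\varepsilon$. Queries may depend on earlier answers. Throughout, $\varepsilon,\delta\in(0,1)$.

**Theorem 1 (Polynomial complexity).** *Consider a problem of size $S$ with $p$ features that are $(\eta,\Theta)$-accurate. Suppose that the quantity $\kappa$ in (5) satisfies*

$$
\kappa\le\kappa_0:=\frac1{800\,S^5}.
$$

*Then Algorithm 1 gives $\varepsilon$-accurate answers to all of $n$ queries, with probability at least $1-\delta$, using*

$$
n\cdot\operatorname{poly}(S,p,\log\Theta,1/\varepsilon)\cdot\log(2n/\delta)
$$

*operations.*

**Theorem 2 (Matched problems).** *For a matched problem of size $S$ with $(\eta,\Theta)$-accurate features, the conclusion of Theorem 1 holds for every value of $\kappa$, with the number of operations multiplied by $e^{2\kappa^2T/\lambda}$.*

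**Corollary 1 (Near-optimal controls).** *Under the hypotheses of Theorem 1, each of the following takes $\operatorname{poly}(S,p,\log\Theta,1/\varepsilon)$ operations. Under the hypotheses of Theorem 2, the same holds with the extra factor $e^{2\kappa^2T/\lambda}$.*

1. *Controlling the system online with excess cost at most $\varepsilon$.*
2. *Computing offline a random vector $\hat\theta$ such that the feedback $\operatorname{proj}_U(\Phi\hat\theta)$, held constant between the times of a grid, has expected excess cost at most $\mathsf P\kappa+\varepsilon$.*

In a matched problem, Girsanov's theorem and (3) bound the relative entropy of the controlled path law with respect to the optimal one by the excess cost divided by $\lambda$. So part 1 also gives a sampler for the optimal path measure, without any isoperimetric assumption.

**Proof sketch of Theorems 1 and 2.** We first solve an easier problem, in which a good control for the future is supplied.

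A *$(\kappa,h)$-guide* at time $t$ is a Borel map $v:\mathbb R^d\times[t+h,T)\to U$ with $|v-u^*|\le\kappa$ everywhere. It gives no information on the first $h$ units of time. A *$(\kappa,h)$-corrector* is a randomized procedure that receives $z=(x,t)$, $\varepsilon$ and $\delta$, and may call a $U$-valued function $v$ at points of $\mathbb R^d\times[t+h,T)$. Whenever $v$ is a guide, it must return $V(z)$ and $\nabla V(z)$ within $\varepsilon$ with probability at least $1-\delta$. Its operation count must be bounded whatever $v$ is.

We do not have a guide, so we offer the corrector a regression estimate. Given labelled points $(z_i,y_i)$ and $\mu=\eta^2/\Theta^2$, define

$$
\hat\theta=\arg\min_\theta\ \mu|\theta|^2+\sum_i|\Phi(z_i)\theta-y_i|^2,\qquad \Lambda=\mu I+\sum_i\Phi(z_i)^\top\Phi(z_i),\qquad v=\operatorname{proj}_U(\Phi\hat\theta). \tag{7}
$$

A point $z$ is *covered* if $\operatorname{tr}\big(\Phi(z)\Lambda^{-1}\Phi(z)^\top\big)\le1$. If the corrector asks about an uncovered point, we restart it from that point.

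> **Algorithm 1: Control Matching with Restarts**
>
> **Input:** a query $z^\circ$, a corrector, and a list of labelled points. The list starts empty and is kept between queries.
>
> 1. Set $z\leftarrow z^\circ$.
> 2. Run the corrector at $z$ with fresh randomness, answering its calls with the function $v$ in (7).
> 3. If it calls $v$ at an uncovered point $z'$, abandon the run, set $z\leftarrow z'$, and go to step 2.
> 4. Otherwise it returns $(\hat V,\hat\zeta)$. Let $y$ minimize $Q(z,\cdot,\hat\zeta)$ over $U$. If $z$ is uncovered, add $(z,y)$ to the list and recompute (7).
> 5. If $z\ne z^\circ$, go to step 1.
>
> **Output:** $(\hat V,\hat\zeta,y)$.

Each restart advances time by at least $h$, and each label at least doubles $\det\Lambda$. Hence there are few runs. A run that finishes has used $v$ only at covered points, where it is accurate, so the run cannot distinguish $v$ from a true guide.

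**Proposition 1 (From a corrector to a global solver).** *Consider a problem of size $S$ with $(\eta,\Theta)$-accurate features, and a $(\kappa,h)$-corrector with $\kappa$ as in (5). Over $n$ queries, Algorithm 1 stores at most $m$ labels and starts at most $N_{\rm run}=(m+n)(1+T/h)$ runs. At most $m$ queries are uncovered when they are posed.*

*Set every run to accuracy $\min(\varepsilon,\eta)/S^2$ and failure probability $\delta/N_{\rm run}$. Then, with probability at least $1-\delta$, all answers are $\varepsilon$-accurate, and at every stage $|v-u^*|\le\kappa$ at all covered points.*

Regression enlarges a label error $\eta$ to $\kappa\approx\eta\sqrt p$. The corrector must reduce $\kappa$ back to $\eta$. It can do so for arbitrarily large $p$, because the guide accuracy it needs does not depend on the accuracy it delivers.

**Proposition 2 (General corrector).** *Every problem of size $S$ has a $(\kappa_0,h_0)$-corrector, with $h_0=(40S^2)^{-2}$, that uses $\operatorname{poly}(S,1/\varepsilon)\log(2/\delta)$ operations.*

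The idea is that restricting the actions to the ball of radius $\kappa_0$ around the guide does not change the value function. The restricted controller is weak compared with the noise. Its Hamiltonian, written relative to the guide, therefore has a small Lipschitz constant in $\nabla V$. On the initial interval the Lipschitz constant is large, but the interval is short. Together these facts make $\nabla V$ the fixed point of a contraction on the whole horizon, which we evaluate by Monte Carlo without importance weights.

For matched problems, the importance weight of SOCM gives a second corrector.

**Proposition 3 (Weighted corrector).** *For every $\kappa>0$, a matched problem of size $S$ has a $(\kappa,\lambda/(8S^2))$-corrector that uses $e^{2\kappa^2T/\lambda}\operatorname{poly}(S,1/\varepsilon)\log(2/\delta)$ operations.*

Theorems 1 and 2 follow by inserting Propositions 2 and 3 into Proposition 1. The full proofs are in Appendix C. $\square$

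## 4 The critical approximation rate

For a problem of size $S$, a sequence of feature maps $(\Phi_p)_{p\ge1}$ has *rate $s$* if each $\Phi_p$ has $p$ columns and is $(Sp^{-s},Sp)$-accurate.

**Theorem 3 (Sharp threshold).**

1. *Fix $s>1/2$. Given a problem of size $S$ and features of rate $s$, one can answer a query $\varepsilon$-accurately with probability $2/3$ in $(S/\varepsilon)^{O_s(1)}$ operations. Within the same bound one can compute a feedback with expected excess cost at most $\varepsilon$.*
2. *There is $c>0$ with the following property. For all large $S$, there is a family of matched problems of size $S$ that differ only in $g$ and share features of rate $1/2$. No algorithm that evaluates $g$ and its derivatives at $2^{S^c}$ or fewer points can, on every member, estimate $V(x_0,0)$ within $1$ with probability $2/3$. Nor can it control every member with excess cost at most $1$. This holds even if it knows all the other data and the features completely, and has unlimited computation.*
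3. *The family in part 2 also shares a feature map $\Phi$ with at most $S$ columns such that every member has a vector $\theta$ with $|\theta|\le S$ and*
$$
\mathbb E\int_0^T|\Phi\theta-u^*|^2(X^{u^*}_t,t)\,dt\le2^{-S^c}.
$$

The critical rate $p^{-1/2}$ is the Monte Carlo rate, familiar from random feature approximation. The error in part 3 is, up to normalization, the bias term of the SOCM loss. A model can thus fit that loss almost perfectly and still give no efficient way of finding the fit.

**Proof sketch of parts 2 and 3.** We take $D$ coordinates, and each receives strong noise during its own unit of time. The terminal cost is periodic and rewards one hidden pattern of $D$ signs. At a given time, the earlier coordinates are almost frozen and the later ones will be randomized. The optimal control is therefore almost zero unless the earlier signs are correct. Assigning almost orthogonal vectors in $\mathbb R^p$ to the prefixes of the pattern gives error $\operatorname{poly}(D)/\sqrt p$. Each evaluation of $g$, however, tests only one of the $2^D$ patterns. Appendix D has the details. $\square$

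## 5 Conclusion

For bounded, regular drift control with nondegenerate additive noise and the growth condition (4), linear features make the problem tractable when they approximate the optimal feedback uniformly at any algebraic rate faster than $p^{-1/2}$. At the rate $p^{-1/2}$ they do not. In the tractable regime, the exponential variance of importance weights can be avoided by choosing where trajectories start.

The results have limitations. The polynomials have high degree and the constant $\kappa_0$ is conservative, and we make no claim about practical performance. Boundedness excludes quadratic state costs on all of $\mathbb R^d$, and we do not treat state-dependent or degenerate noise. Finally, the exponent in Theorem 2 is not matched by our lower bound, so the exact cost of inaccurate features remains open.

## A Technical assumptions

A problem has size $S\ge2$ if the following hold.

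1. We have $d,k,T\le S$ and $S^{-1}\le\lambda\le S$. The set $U$ is compact, convex, and contained in the ball of radius $S$ about the origin.
2. The matrix $\sigma(t)\in\mathbb R^{d\times d}$ is $S$-Lipschitz in $t$, and $S^{-1}I\preceq\lambda\sigma\sigma^\top\preceq SI$.
3. The functions $\beta$, $\ell$, $g$ and $\nabla g$ are bounded by $S$ and are $S$-Lipschitz in all their arguments.
4. Equation (2) has a solution $V\in C^{2,1}(\mathbb R^d\times[0,T])$ with $V$, $\nabla V$ and $\nabla^2V$ bounded.
5. The growth condition (4) holds.

Assumption 4 is qualitative, and no numerical bound is imposed. See Fleming and Soner (2006, Ch. IV) for sufficient conditions. By (4), the minimizer $u^*$ is unique and hence continuous. Girsanov's theorem gives a weak solution of the optimally controlled equation, so (3) shows that $V$ is the value function.

An *operation* is any one of the following:

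- an evaluation of $\beta$, $\ell$, $g$, $\Phi$, or $\Sigma(t,\tau)=\lambda\int_t^\tau\sigma\sigma^\top$;
- a draw of a uniform variable, or of the increments of $B$ and $\int\sigma\,dB$ over an interval;
- a real arithmetic step, comparison, square root, exponential or logarithm;
- a projection onto $U$;
- a minimization of $Q(z,\cdot,\zeta)$ over $U$, or over its intersection with a ball centered in $U$.

## B Proofs of Section 2

Fix $z=(x,t)$. For $\tau>t$, let

$$
Y_\tau=x+\sqrt\lambda\int_t^\tau\sigma\,dB,\qquad N_\tau=\Sigma(t,\tau)^{-1}(Y_\tau-x).
$$

Differentiating the Gaussian density gives, for bounded Borel $\varphi$,

$$
\nabla_x\mathbb E\varphi(Y_\tau)=\mathbb E[\varphi(Y_\tau)N_\tau],\qquad \|N_\tau\|_2\le\frac S{\sqrt{\tau-t}},\qquad\|Y_\tau-x\|_2\le S\sqrt{\tau-t}. \tag{8}
$$

For constant $\sigma$, this is the path-wise reparameterization formula of SOCM with zero drift and with matrices that decrease linearly from the identity to zero.

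Write $F(z)=H(z,\nabla V(z))$. For $t<t'\le T$, Itô's formula and (2) give

$$
V(z)=\mathbb EV(Y_{t'},t')+\int_t^{t'}\mathbb EF(Y_\tau,\tau)\,d\tau. \tag{9}
$$

Since the bound on $\|N_\tau\|_2$ is integrable in $\tau$, we may differentiate:

$$
\nabla V(z)=\mathbb E[V(Y_{t'},t')N_{t'}]+\int_t^{t'}\mathbb E[F(Y_\tau,\tau)N_\tau]\,d\tau. \tag{10}
$$

**Proof of Lemma 1.** The costs are bounded, so $|V|\le S(T+1)\le2S^2$. Let $G_1=\sup|\nabla V|$ and $G_2=\sup\|\nabla^2V\|_{\rm op}$, which are finite by assumption. Take $t'=\min(t+h_0,T)$, and note that $2S^2\sqrt{h_0}=1/20$.

The first term of (10) is at most $S$ if $t'=T$, since it then equals $\mathbb E\nabla g(Y_T)$. Otherwise it is at most $2S^3/\sqrt{h_0}$. Since $|F|\le S(1+G_1)$, the second term is at most $(1+G_1)/20$. Thus $G_1\le\mathsf P+G_1/20$, and $G_1\le\mathsf P$.

For bounded Lipschitz $\varphi$, applying (8) to $\nabla\varphi$ gives $\|\nabla_x^2\mathbb E\varphi(Y_\tau)\|_{\rm op}\le S\operatorname{Lip}(\varphi)/\sqrt{\tau-t}$. The Hessian of the first term of (9) is at most $S$ if $t'=T$, and at most $SG_1/\sqrt{h_0}$ otherwise. The function $F$ is $S(1+G_1+G_2)$-Lipschitz in $x$. Thus $G_2\le\mathsf P+G_2/20$, and $G_2\le\mathsf P$.

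For arbitrary $t'>t$, the first term of (10) equals $\mathbb E\nabla V(Y_{t'},t')$. Therefore

$$
|\nabla V(x,t)-\nabla V(x,t')|\le\big(SG_2+2S^2(1+G_1)\big)\sqrt{t'-t}.\qquad\square
$$

It follows that $F$ and $\mathcal A$ are $\mathsf P$-Lipschitz in $x$, and $\frac12$-Hölder in $t$ with constant $\mathsf P$. Also, $\mathcal A$ is $\mathsf P$-Lipschitz in $u$.

**Proof of Lemma 2.** On $[t_j,t_{j+1}]$, interpolate the rollout by

$$
\bar X_\tau=X_j+(\tau-t_j)\beta(z_j,a_j)+\sqrt\lambda\int_{t_j}^\tau\sigma\,dB.
$$

By Itô's formula and (2),

$$
V(z_{j+1})-V(z_j)=\int_{t_j}^{t_{j+1}}\big(\langle\beta(z_j,a_j),\nabla V\rangle-F\big)(\bar X_\tau,\tau)\,d\tau+\sqrt\lambda\int_{t_j}^{t_{j+1}}\langle\nabla V(\bar X_\tau,\tau),\sigma\,dB_\tau\rangle.
$$

We have $\|\bar X_\tau-X_j\|_2\le2S\sqrt\Delta$. By Lemma 1, replacing $(\bar X_\tau,\tau)$ with $z_j$ changes each integrand by at most $\mathsf P\sqrt\Delta$ in $L^2$. Sum over $j$, using the triangle inequality for the time integrals and Itô's isometry for the stochastic integrals. Adding $\Delta\sum_j\ell(z_j,a_j)$ gives (6). $\square$

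## C Proofs of Section 3

### C.1 Proof of Proposition 1

**Number of labels.** A label is added only at an uncovered point $z$. It multiplies $\det\Lambda$ by

$$
\det\big(I+\Phi(z)\Lambda^{-1}\Phi(z)^\top\big)\ge1+\operatorname{tr}\big(\Phi(z)\Lambda^{-1}\Phi(z)^\top\big)>2.
$$

After $i$ labels we have $\Lambda\preceq(\mu+i)I$, so $2^i\le(1+i/\mu)^p$. With $q=i/p$, this gives $2^q\le(1+q)\,p\,(1+1/\mu)$. Since $1+q\le2^{q/2}$ for $q\ge6$, we obtain $q\le6+2\log_2(p(1+1/\mu))$. This is the bound $i\le m$.

An uncovered query causes at least one label. Indeed, either $\Lambda$ changes before the final run for that query, or the query itself is labelled.

**Number of runs.** Each restart advances time by at least $h$. A chain of restarts thus contains at most $1+T/h$ runs, the last of which finishes. The matrix $\Lambda$ does not change within a chain. So every chain ends by labelling a point or by answering a query, and there are at most $m+n$ chains.

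**Accuracy at covered points.** Suppose that all labels satisfy $|y_i-u^*(z_i)|\le\eta$. The quadratic objective in (7) is nonnegative, and its value at $\theta^*$ exceeds its minimum by $(\hat\theta-\theta^*)^\top\Lambda(\hat\theta-\theta^*)$. Hence

$$
(\hat\theta-\theta^*)^\top\Lambda(\hat\theta-\theta^*)\le\mu\Theta^2+4m\eta^2=(1+4m)\eta^2.
$$

At a covered point, $\|\Phi(z)\Lambda^{-1/2}\|_{\rm op}\le1$. Projection onto $U$ does not increase the distance to $u^*(z)$. Since $m\ge6$,

$$
|v(z)-u^*(z)|\le\eta+\eta\sqrt{1+4m}\le\kappa. \tag{11}
$$

**From gradients to labels.** Let $y$ minimize $Q(z,\cdot,\hat\zeta)$. Using (4) and $Q(z,y,\hat\zeta)\le Q(z,u^*(z),\hat\zeta)$, we get

$$
|y-u^*(z)|^2/S\le\mathcal A(z,y)\le\big\langle\beta(z,y)-\beta(z,u^*(z)),\nabla V(z)-\hat\zeta\big\rangle.
$$

Therefore $|y-u^*(z)|\le S^2|\hat\zeta-\nabla V(z)|$. An accurate run yields $|y-u^*(z)|\le\min(\varepsilon,\eta)$.

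**Failure probability.** Call a run *bad* if it finishes with an inaccurate output. Condition on the history before a given run, and suppose that no earlier run was bad. Then (11) holds.

Define $\tilde v=v$ at covered points and $\tilde v=u^*$ elsewhere. This function is determined by the history, and it is a guide. Run the corrector with $\tilde v$, using the same random numbers as the actual run. If the actual run finishes, all its calls were at covered points, so the two runs have the same output. The run with $\tilde v$ is inaccurate with probability at most $\delta/N_{\rm run}$. Hence the actual run is bad with at most that probability. A union bound over the index of the first bad run completes the proof. $\square$

### C.2 Proof of Proposition 2

Let $t_\circ$ be the time of the input point, and let $v$ be a $(\kappa_0,h_0)$-guide at $t_\circ$. All points at which we estimate $\nabla V$ have times in $[t_\circ,T)$.

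**Step 1: the restricted advantage.** On the domain of $v$, define

$$
A(z,\zeta)=\max_{u\in U,\ |u-v(z)|\le\kappa_0}\big(Q(z,v(z),\zeta)-Q(z,u,\zeta)\big).
$$

The action $u^*(z)$ is feasible in this maximum. Each function being maximized is affine in $\zeta$, with slope of norm at most $S\kappa_0$. Therefore

$$
A(z,\nabla V(z))=\mathcal A(z,v(z)),\qquad|A(z,\zeta)-A(z,\bar\zeta)|\le S\kappa_0|\zeta-\bar\zeta|. \tag{12}
$$

**Step 2: a random matching field.** Fix $z=(x,t)$ and put $t'=\min(t+h_0,T)$. A *draw* at $z$ consists of the following.

- A time $\tau\in(t,t')$ with density $1/\gamma(\tau)$, where $\gamma(\tau)=2\sqrt{(t'-t)(\tau-t)}$.
- The Gaussian vectors $Y_\tau$ and $Y_{t'}$ of Appendix B. We put $z'=(Y_\tau,\tau)$.
- If $t'<T$, a $K$-step rollout from $(Y_{t'},t')$ with actions $a_j=v(z_j)$ and cost $\mathcal C$, together with a point $z''$ chosen uniformly from $z_0,\dots,z_{K-1}$.

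If $t'=T$, set $\mathcal C=g(Y_T)$ and omit all terms that contain $z''$. A draw calls $v$ only at times in $[t_\circ+h_0,T)$, as required. For a vector field $\zeta$, define

$$
w[\zeta]=\gamma(\tau)\,H(z',\zeta(z'))\,N_\tau+\Big(\mathcal C-g(x)-(T-t')A(z'',\zeta(z''))\Big)N_{t'}. \tag{13}
$$

This field has three properties.

*(a) It is almost unbiased at $\nabla V$.* By Lemma 2 and (12),

$$
\mathbb E\big[\mathcal C-(T-t')A(z'',\nabla V(z''))\,\big|\,Y_{t'}\big]=V(Y_{t'},t')+O(\mathsf PK^{-1/2}).
$$

There is no error if $t'=T$. If $t'<T$, then $\|N_{t'}\|_2\le S/\sqrt{h_0}$. Since $\mathbb EN_{t'}=0$, equation (10) gives

$$
|\mathbb Ew[\nabla V]-\nabla V(z)|\le\mathsf PK^{-1/2}=:b_K.
$$

*(b) It satisfies $\|w[0]\|_2\le\mathsf P$.* We have $|H(\cdot,0)|\le S$, $|A(\cdot,0)|\le2S$ and $|\mathcal C|\le2S^2$. By (8), $\|\gamma(\tau)N_\tau\|_2\le2S\sqrt{h_0}$. This settles the case $t'<T$. If $t'=T$, use $|\mathcal C-g(x)|\le S|Y_T-x|$. Centered Gaussian vectors satisfy $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$, so (8) gives $\big\||Y_T-x|\,|N_T|\big\|_2\le\sqrt3S^2$.

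*(c) It is a contraction.* By (12) and the $S$-Lipschitz continuity of $H$ in $\zeta$,

$$
|w[\zeta]-w[\bar\zeta]|\le c'\,|\zeta-\bar\zeta|(z')+c''\,|\zeta-\bar\zeta|(z''),
$$

where $c'=S\gamma(\tau)|N_\tau|$ and $c''=TS\kappa_0|N_{t'}|\mathbf 1_{t'<T}$. Our choices of $h_0$ and $\kappa_0$ give

$$
\|c'\|_2+\|c''\|_2\le2S^2\sqrt{h_0}+\frac{S^3\kappa_0}{\sqrt{h_0}}=\frac1{20}+\frac1{20}=\frac1{10}. \tag{14}
$$

**Step 3: the multilevel recursion.** Set $\zeta_0=0$. For $L\ge1$, define

$$
\zeta_L(z)=\operatorname{Avg}_{16^L}w[0]+\sum_{l=1}^{L-1}\operatorname{Avg}_{16^{L-l}}\big(w[\zeta_l]-w[\zeta_{l-1}]\big).
$$

Here $\operatorname{Avg}_M$ is the average of $M$ independent copies, and different averages are independent. The two terms of a difference share one draw at $z$. The values of $\zeta_l$ and $\zeta_{l-1}$ at $z'$ and $z''$ come from four recursive calls with fresh randomness.

Let $e_l=\sup_z\|\zeta_l(z)-\nabla V(z)\|_2$, and let $W=\mathsf P$ bound both $|\nabla V|$ and $\|w[0]\|_2$. Conditioning on the draw and using (14) gives $\|w[\zeta_l]-w[\nabla V]\|_2\le e_l/10$. The expectations telescope, so $\mathbb E\zeta_L(z)=\mathbb Ew[\zeta_{L-1}]$. Adding the bias and the standard deviations of the averages, we obtain

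$$
e_L\le b_K+\frac{e_{L-1}}{10}+4^{-L}W+\frac1{10}\sum_{l=1}^{L-1}4^{-(L-l)}(e_l+e_{l-1}).
$$

Fix a depth $\bar L$, and choose $K\ge T$ so that $b_K\le W2^{-\bar L-1}$. We claim that $e_L\le2W2^{-L}$ for $L\le\bar L$. This holds for $L=0$. If it holds below some $L\ge1$, the four terms above sum to at most

$$
W2^{-L}\Big(\frac12+\frac4{10}+\frac12+\frac6{10}\Big)=2W2^{-L},
$$

which proves the claim.

The number $n_L$ of draws used by $\zeta_L(z)$ satisfies $n_0=0$ and

$$
n_L\le16^L+\sum_{l=1}^{L-1}16^{L-l}(1+2n_l+2n_{l-1}).
$$

Since $\frac18+\frac57<1$, induction gives $n_L\le128^L$. Each draw costs $\mathsf PK$ operations, and $K\le\mathsf P4^{\bar L}$ suffices. Thus an $L^2$ error of $\varepsilon$ costs $\mathsf P\varepsilon^{-9}$ operations.

**Step 4: the value, and high probability.** Consider

$$
\gamma(\tau)H(z',\zeta_{\bar L}(z'))+\mathcal C-(T-t')A(z'',\zeta_{\bar L}(z'')).
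$$

Its $L^2$ norm is at most $\mathsf P$. By (9), Lemma 2 and (12), its mean is within $\mathsf P(e_{\bar L}+K^{-1/2})$ of $V(z)$. Taking $2^{\bar L}$ of order $\mathsf P/\varepsilon$ and averaging $\mathsf P\varepsilon^{-2}$ copies estimates $V(z)$ with $L^2$ error $\varepsilon$.

Finally, run both estimators with $L^2$ error $\varepsilon/(2\sqrt d)$. Each coordinate is then within $\varepsilon/\sqrt d$ of its target with probability at least $3/4$. Coordinatewise medians of $O(\log(2d/\delta))$ repetitions have the required accuracy and confidence. None of the operation counts depends on $v$. $\square$

### C.3 Proof of Proposition 3

Let $h=\lambda/(8S^2)$. Take a rollout from $z=(x,t)$ with $\Delta\le h$. Use a fixed action in $U$ while $t_j<t+h$, and use $a_j=v(z_j)$ afterwards. With $\Delta B_j=B_{t_{j+1}}-B_{t_j}$, the discretized SOCM weight is

$$
\alpha=\exp\Big(-\lambda^{-1}\mathcal C-\lambda^{-1/2}\sum_j\langle a_j,\Delta B_j\rangle\Big).
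$$

Since $\sigma$ is Lipschitz, replacing $\xi_j$ by $\sqrt\lambda\sigma(t_j)\Delta B_j$ in (6) adds an $L^2$ error of at most $\mathsf P\Delta$. Put $q_j=(u^*(z_j)-a_j)/\sqrt\lambda$. Using $u^*=-\sigma^\top\nabla V$ and $\mathcal A(z,u)=\frac12|u-u^*(z)|^2$, we obtain

$$
\alpha=e^{-V(z)/\lambda}\,\rho\,e^{r'},\qquad\rho=\exp\Big(\sum_j\langle q_j,\Delta B_j\rangle-\frac\Delta2\sum_j|q_j|^2\Big),\qquad\|r'\|_2\le\mathsf P\sqrt\Delta.
$$

The unguided steps last at most $2h$ in total, and on them $|q_j|^2\le4S^2/\lambda$. On the other steps, $|q_j|^2\le\kappa^2/\lambda$. Successive conditioning gives

$$
\mathbb E\rho=1,\qquad\mathbb E\rho^2\le e^{1+\kappa^2T/\lambda}.
$$

Fix $\varepsilon_1\le1/2$ and take $M=\lceil8e^{1+\kappa^2T/\lambda}\varepsilon_1^{-2}\rceil$ independent rollouts, each with $\mathsf PM\varepsilon_1^{-2}$ steps. By Chebyshev's inequality and a union bound, with probability at least $3/4$ the average of $\rho$ is within $\varepsilon_1$ of $1$ and all $M$ remainders satisfy $|r'|\le\varepsilon_1$. On this event,

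$$
\big|-\lambda\log\operatorname{Avg}_M\alpha-V(z)\big|\le3\lambda\varepsilon_1.
$$

The cost is $e^{2\kappa^2T/\lambda}\mathsf P\varepsilon_1^{-6}$, and medians raise the confidence.

By Lemma 1, finite differences with step $\varepsilon/\mathsf P$ recover $\nabla V(z)$ within $\varepsilon$ from $d+1$ values of accuracy $\varepsilon^2/\mathsf P$. These values are all taken at time $t$, so they use the same guide. $\square$

### C.4 Proofs of Theorems 1 and 2

Accurate features remain accurate when $\eta$ is increased. The quantity $\kappa$ is continuous in $\eta$ and tends to infinity with it. Moreover, (5) and the inequality $\log_2(1/\eta)\le1/\eta$ give

$$
1/\eta\le1+18p\kappa^{-2}\log_2(64p\Theta^2). \tag{15}
$$

For Theorem 1, increase $\eta$ until $\kappa=\kappa_0$. For Theorem 2, if $\kappa^2T/\lambda<1$, increase $\eta$ until equality holds. In that theorem we may therefore assume $\kappa\ge1/S$.

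In both cases, (15) shows that $1/\eta$ and $m$ are polynomial in $S$, $p$ and $\log\Theta$. Coverage tests and refits take $\operatorname{poly}(S,p)$ operations. Now apply Proposition 1 with the corrector of Proposition 2 or Proposition 3, respectively. $\square$

### C.5 Proof of Corollary 1

Suppose that the true system (1) is driven by actions $a_j$ held constant on a grid of step $\Delta\le1$. By (3) and the regularity of $\mathcal A$, its excess cost is at most

$$
\mathsf P\sqrt\Delta+\mathsf P\,\mathbb E\Big[\Delta\sum_j|a_j-u^*(X_{t_j},t_j)|\Big]. \tag{16}
$$

**Part 1.** Query the current state at each grid time and apply the returned action. Take $\sqrt\Delta$, the query accuracy and the failure probability to be at most $\varepsilon/\mathsf P$. Since $U$ is bounded, (16) is at most $\varepsilon$.

**Part 2.** If $\kappa<\min(\kappa_0,\varepsilon/\mathsf P)$, increase $\eta$ until equality holds. By (15), $1/\eta$ is then polynomially bounded. We use Proposition 1 with this $\eta$.

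Perform $M$ rollouts from $(x_0,0)$. Rollout $i$ uses the regression function $v_i$ that is current when it starts. If it calls $v_i$ at an uncovered point, submit the first such point as a query after the rollout ends. By Proposition 1, this happens in at most $m$ rollouts.

Return the parameter of $v_I$, where $I$ is uniform on $\{1,\dots,M\}$. Along rollout $I$,

$$
\mathbb E\Big[\Delta\sum_j|v_I-u^*|(z_j)\Big]\le T\big(\kappa+2S(m/M+\delta)\big).
$$

For a fixed feedback held on the grid, the drifts of the true process and of the interpolated rollout, viewed as functionals of the path, differ by at most $S(|X_t-X_{t_j}|+\Delta)$. By Girsanov's theorem and Pinsker's inequality, their laws are within $\mathsf P\sqrt\Delta$ in total variation. Hence (16) is at most $\mathsf P(\kappa+m/M+\delta+\sqrt\Delta)$. Choose the last three terms to be at most $\varepsilon/\mathsf P$. $\square$

## D Proofs of Section 4

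### D.1 Proof of Theorem 3, part 1

With $\eta=Sp^{-s}$ and $\Theta=Sp$, equation (5) gives $\kappa=O_s\big(Sp^{1/2-s}\sqrt{\log(2p)}\big)$. Since $s>1/2$, some $p\le(S/\varepsilon)^{O_s(1)}$ makes $\kappa\le\min(\kappa_0,\varepsilon/\mathsf P)$. Apply Theorem 1 and part 2 of Corollary 1. $\square$

### D.2 The hard family

Let $D$ be a large integer. Below, $c_1>0$ denotes an absolute constant. Set $d=k=T=D$, $\lambda=1$, $b=f=0$ and $x_0=0$. Fix a smooth probability density $\varphi$ supported in $(0,1)$. Let $\sigma$ be diagonal, with

$$
\sigma_j(t)^2=D^{-3}+D^2\varphi(t-j+1),\qquad\rho_j(t)=\int_t^T\sigma_j^2.
$$

Put $i(t)=\min(\lfloor t\rfloor+1,D)$. Then $\rho_j(t)\le D^{-2}$ for $j<i(t)$, and $\rho_j(t)\ge D^2$ for $j>i(t)$.

Let $G$ be a standard normal variable. For $\omega\in\{+,-\}^D$, define

$$
\chi^\pm(y)=(\pm2\cos y-1)_+^D,\qquad q_j^\pm(z)=\mathbb E\chi^\pm\big(x_j+\sqrt{\rho_j(t)}\,G\big),\qquad\psi_\omega=1+D^D\prod_{j=1}^Dq_j^{\omega_j}.
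$$

The family consists of the terminal costs $g_\omega=-\log\psi_\omega(\cdot,T)$, together with the cost $g=0$. The function $\psi_\omega$ solves $\partial_t\psi+\frac12\sum_j\sigma_j^2\partial_j^2\psi=0$. Thus the unconstrained value function and optimal control are

$$
V_\omega=-\log\psi_\omega,\qquad u^*_\omega=\sigma\nabla\psi_\omega/\psi_\omega.
$$

**Size.** We have $|(\chi^\pm)'|\le2D(\chi^\pm)^{1-1/D}$ and $|(\chi^\pm)''|\le4D^2(\chi^\pm)^{1-2/D}$. By Jensen's inequality, the functions $q_j^\pm\in[0,1]$ satisfy the same bounds. If $\Pi$ is the product in $\psi_\omega$, then $D^D\Pi^{1-r/D}\le D^r\psi_\omega$ for $r=1,2$. It follows that

$$
|V_\omega|\le\log(1+D^D),\qquad|\partial_jV_\omega|\le2D^2,\qquad|\partial_i\partial_jV_\omega|\le8D^4.
$$

In particular, $|u^*_\omega|\le R:=D^4$ for large $D$. Take $U$ to be the ball of radius $R$. All members are then matched problems of size $D^{O(1)}$.

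**Frozen and randomized coordinates.** Let $\bar\chi$ be the common mean of $\chi^\pm$ over a period. Expanding in a Fourier series gives

$$
|q_j^\pm-\bar\chi|+|\partial_jq_j^\pm|\le e^{-c_1D^2}\qquad\text{whenever }\rho_j(t)\ge D^2. \tag{17}
$$

Let $\varsigma_j=+$ if $\cos x_j\ge0$, and $\varsigma_j=-$ otherwise. The point $x_j$ is at distance at least $\pi/6$ from the support of $\chi^{-\varsigma_j}$. The Gaussian tail bound gives

$$
q_j^{-\varsigma_j}+|\partial_jq_j^{-\varsigma_j}|\le e^{-c_1D^2}\qquad\text{for }j<i(t). \tag{18}
$$

For $|y|\le D^{-1/2}$ we have $\chi^+(y)\ge(1-1/D)^D\ge1/4$. Hence $\bar\chi\ge1/(4\pi\sqrt D)$. At time $0$, estimate (17) applies to every $j$, so $q_j^\pm(0,0)\ge2/D$ for large $D$. Therefore

$$
\psi_\omega(0,0)\ge2^D,\qquad V_\omega(0,0)\le-D\log2. \tag{19}
$$

**The control as a function of prefixes.** For $z=(x,t)$ and a sign $e$, define the word $\nu_e(z)=(\varsigma_1,\dots,\varsigma_{i(t)-1},e)$. Extend it by plus signs to a pattern $\omega'$ of length $D$, and put $a_e(z)=u^*_{\omega'}(z)$. The functions $a_\pm$ do not depend on the hidden pattern $\omega$.

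Since $\psi_\omega\ge1$, the vector $u^*_\omega(z)$ is a $D^{2D+O(1)}$-Lipschitz function of the numbers $q_j^{\omega_j}\in[0,1]$ and $\partial_jq_j^{\omega_j}\in[-2D,2D]$. It vanishes if both numbers vanish for some $j$. There are two cases.

- If $\omega_j\ne\varsigma_j$ for some $j<i(t)$, then (18) shows that $u^*_\omega(z)$ is close to zero.
- Otherwise, (17) shows that it is close to $a_{\omega_{i(t)}}(z)$.

In both cases the error is at most $D^{2D+O(1)}e^{-c_1D^2}$. Thus, for large $D$ and all $z$,

$$
\Big|u^*_\omega(z)-\sum_{e=\pm}\mathbf 1\{\omega\text{ begins with }\nu_e(z)\}\,a_e(z)\Big|\le2^{-D}. \tag{20}
$$

### D.3 Proof of Theorem 3, part 2

**Features of rate $1/2$.** Suppose first that $p<2^D$. There are fewer than $2^{D+1}$ nonempty words $\nu$ of length at most $D$. Assign them independent uniform vectors $c_\nu\in\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, some pair of distinct words has $|\langle c_\nu,c_{\nu'}\rangle|>2\sqrt{D/p}$ with probability at most $2^{2D+2}e^{-2D}<1$. Fix an assignment with no such pair, and set

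$$
\Phi_p(z)=\frac1{2R}\sum_{e=\pm}a_e(z)\,c_{\nu_e(z)}^\top,\qquad\theta_\omega=2R\sum_{i=1}^Dc_{(\omega_1,\dots,\omega_i)}.
$$

Then $\|\Phi_p\|_{\rm op}\le1$ and $|\theta_\omega|\le2RD$. The number $\langle c_\nu,\theta_\omega\rangle/(2R)$ is within $2D\sqrt{D/p}$ of the indicator that $\omega$ begins with $\nu$. By (20),

$$
\sup_z|\Phi_p\theta_\omega-u^*_\omega|\le2^{-D}+4RD^{3/2}p^{-1/2}\le5RD^{3/2}p^{-1/2}.
$$

For $p\ge2^D$, use the columns $u^*_\omega/(R2^{D/2})$, padded with zeros. This representation is exact, with coefficient norm at most $Rp$. The member $g=0$ is represented by $\theta=0$ for every $p$.

So there is an absolute constant $C$ such that, for every $S\ge D^C$, the family has size $S$ and shared features of rate $1/2$. Given $S$, we take $D=\lfloor S^{1/C}\rfloor$.

**Hardness.** The closed sets $E_\omega=\{x:\omega_j\cos x_j\ge1/2\text{ for all }j\}$ are disjoint, and $g_\omega$ vanishes outside $E_\omega$.

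Consider an algorithm that makes at most $2^{D/2}$ queries, and run it on $g=0$. For a controller, also record the final state $X_T$. The recorded points meet at most $2^{D/2}+1$ of the sets $E_\omega$. Hence there is a pattern $\omega$ whose set is met with probability at most $2^{1-D/2}$.

Now run the algorithm on $g_\omega$, with the same internal randomness and the same system noise. Outside that event, the two runs agree.

For value estimation, (19) shows that no output is within $1$ of both $V_\omega(0,0)$ and $0$. So the algorithm cannot succeed on both instances with probability $2/3$.

For control, the realized cost on $g_\omega$ is nonnegative outside the exceptional event, and it is always at least $-\log(1+D^D)$. By (19), the excess cost is at least

$$
D\log2-2^{1-D/2}\log(1+D^D)>1.
$$

Since $D/2\ge S^c$ for a small absolute $c>0$ and all large $S$, this proves part 2. $\square$

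### D.4 Proof of Theorem 3, part 3

Use the $2D$ columns $\mathbf 1\{i(t)=i\}\,a_e(z)/(2R)$, indexed by $i\le D$ and $e=\pm$. A coefficient vector of norm $2R\sqrt D$ represents the function $a_{\omega_{i(t)}}(z)$. For $g=0$, take $\theta=0$.

The optimal process is the Doob transform of the uncontrolled process by $\psi_\omega$. Its law at time $t$ thus has density $\psi_\omega(\cdot,t)/\psi_\omega(0,0)$ with respect to the uncontrolled law.

On the set where $\varsigma_j\ne\omega_j$ for some $j<i(t)$, estimate (18) gives $\psi_\omega\le2$. By (19), this set has probability at most $2^{1-D}$ under the optimal process. Off this set, (20) bounds the approximation error by $2^{-D}$. Therefore, for large $D$,

$$
\mathbb E\int_0^T\big|a_{\omega_{i(t)}}-u^*_\omega\big|^2(X_t^{u^*},t)\,dt\le D\big(4^{-D}+8R^22^{-D}\big)\le2^{-D/2}\le2^{-S^c}.\qquad\square
$$
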